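\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\true}[1]{\llbracket #1 \rrbracket}
\newcommand{\pw}[1]{\lVert #1 \rVert_{\Phi}}
\newcommand{\conj}{\mathrm{CD}}
\newcommand{\disj}{\mathrm{DISJ}}
\newcommand{\gtop}{g^{\mathrm{clf}}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Tight Lower Bounds for Threshold Circuits of\\
Limited Depth and Energy and Unlimited Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size $s$ of threshold circuits of depth $d$ and energy $e$, where
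the energy is the largest number of gates that are active on a single input.
Uchizawa and Abe proved that such a circuit $C$ satisfies
$\log \rk(M_C)\le ed(\log s+\log w+\log n)$, where $M_C$ is its
$2^n\times 2^n$ communication matrix and $w$ bounds its integer weights. This
gives no lower bound once $w\ge 2^{n/(ed)}$ or $ed\ge n/\log n$. We remove both
limitations and find the exact coefficient of $\log s$, which is $e(d-1)$.

Our main result is a set of three inequalities. One strengthens the rank
inequality. The other two replace the rank by a norm, and hold for arbitrary
real weights. Let $z=\min\{n,e(d-1)\}$. We deduce that, for all $e\ge1$ and
$d\ge 2$ and with no restriction on the weights, the minimum size for the
disjointness function is $\Theta(z)\cdot 2^{\Theta(n/z)}$. For deciding whether
one set is disjoint from each of $6n$ others, we determine the minimum size up
to a polynomial factor: it lies between $\Omega(2^{n/z}/n^5)$ and
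$2z\cdot 2^{n/z}$.

The same size bounds hold for ReLU circuits with real weights. For discretized
circuits, we improve the known bound $O(ed(\log s+\log w+\log n)^3)$ on the
logarithm of the rank to $O(ed(\log s+\log w+\log n))$.
\end{abstract}

\section{Introduction}

\noindent
{\bf Background}.
Firing is metabolically expensive, and only a small fraction of cortical neurons
can be active at a time~\cite{Lennie}. To study what can be computed under this
constraint, Uchizawa, Douglas and Maass~\cite{UDM} introduced the \emph{energy}
of a threshold circuit, the largest number of gates that output one on a single
input. A circuit of small energy may be huge, since different inputs can
activate different gates. How many gates does it take to make up for a shortage
of energy and depth?

Uchizawa and Takimoto~\cite{UT} proved that the Inner-Product function needs size
$2^{\Omega(n/e^d)}$ in depth $d$ and energy $e$, and Uchizawa~\cite{U20} proved
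an exponential bound for the parity function when $d$ and $e$ are small. In both
results the exponent decays exponentially with the depth. Uchizawa and
Abe~\cite{UA} obtained a bound that survives much larger depth. For $e\ge10$ and
$s,d\ge2$, they showed that a threshold circuit $C$ of $2n$ variables with size
$s$, depth $d$, energy $e$ and integer weights of magnitude at most $w$ satisfies
\begin{equation}\label{eq:UA}
  \log \rk(M_C)\le ed(\log s+\log w+\log n),
\end{equation}
where $M_C$ is the communication matrix of $C$. Their main examples are
coincidence detection~\cite{Maass} and its complement, disjointness:
\[
  \conj_n(\vec x,\vec y)=\bigvee_{i=1}^n (x_i\wedge y_i),\qquad
  \disj_n=1-\conj_n .
\]
For these functions Eq.~\eqref{eq:UA} gives $s\ge 2^{n/(ed)}/O(nw)$, and they
constructed circuits of size about $2^{n/((e-1)(d-1))}$.

Three gaps remain. First, the lower bound is void when $w\ge2^{n/(ed)}$, although
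a single threshold gate can need weights as large as
$2^{\Omega(n\log n)}$~\cite{Hastad}. No inequality for the rank can repair this.
The equality function has rank $2^n$, but it is the NOR of the two comparisons
$\vec x>\vec y$ and $\vec x<\vec y$, and so has a circuit of size three, depth
two and energy one. Second, the bound is void when $ed\ge n/\log n$. Third, the
exponents in the lower and upper bounds differ, so the two bounds are
exponentially far apart for fixed $e$ and $d$.

\smallskip\noindent
{\bf Our Results for Threshold Circuits}.
We consider functions $f(\vec x,\vec y)$ of $N$ variables, $n$ of which belong
to $\vec x$. Besides the rank of the communication matrix $M_f$, we use its
factorization norm $\gamma_2(M_f)$ and the \emph{phase weight} $\pw f$. The
latter is the least total magnitude of the coefficients in an expansion of $f$
into complex exponentials of real linear forms. We need a bound only on the
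\emph{level energy}, the largest number of gates that are simultaneously active
in one level below the top gate. The level energy is at most the energy, and can
be smaller by a factor of $d-1$. Put
\[
  \Lambda_N=(N+2)\ln (N+2)\qquad\mbox{and}\qquad
  \binom{n}{\le j}=\sum_{i=0}^j\binom ni .
\]

\begin{theorem}\label{thm:main}
Let $e\ge1$ and $d\ge2$. Suppose that $f$ is computed by a threshold circuit with
real weights, size $s$, depth at most $d$ and level energy at most $e$. Let
$k=\min\{e(d-1),s\}$. Then
\begin{align}
  \log\pw f&\le k\log\frac{6s}{k}+(k+1)\log\Lambda_N,\label{eq:phase}\\
  \log\gamma_2(M_f)&\le k\log\frac{6s}{k}+\log\binom{n}{\le k+1}.\label{eq:gamma}
\end{align}
If the weights are integers of magnitude at most $w$, then over every field
\begin{equation}\label{eq:rank}
  \log\rk(M_f)\le k\log\frac{6s}{k}+(k+1)\log(nw+1).
\end{equation}
\end{theorem}

Equation~\eqref{eq:rank} implies Eq.~\eqref{eq:UA} (see Remark~\ref{rem:UA}).
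Equations~\eqref{eq:phase} and~\eqref{eq:gamma} do not involve the weights. We
apply them to $\disj_n$ and to the following function, which compares one
pattern with $r$ others:
\[
  \disj_{n,r}(\vec x,\vec y)
  =\bigwedge_{t=1}^r\bigwedge_{i=1}^n\overline{x_i\wedge y_{i,t}} .
\]
Thus $\disj_{n,1}=\disj_n$. Let $S(f;e,d)$ be the minimum size of a threshold
circuit for $f$ with depth at most $d$, energy at most $e$, and arbitrary real
weights.

\begin{theorem}\label{thm:tight}
There is an absolute constant $c>0$ such that, for all $n\ge1$, $e\ge1$ and
$d\ge2$, and for $z=\min\{n,e(d-1)\}$,
\begin{gather}
  cz\cdot2^{n/(5z)}\le S(\disj_n;e,d)\le 2z\cdot2^{n/z},\label{eq:disj}\\
  cn^{-5}\cdot2^{n/z}\le S(\disj_{n,6n};e,d)\le 2z\cdot2^{n/z}.\label{eq:multi}
\end{gather}
The upper bounds are attained with integer weights of magnitude at most $6n^2$.
\end{theorem}

Equation~\eqref{eq:disj} closes the first two gaps. For example, disjointness has
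size $2^{\Theta(n^{1/3})}$ in depth $n^{1/3}$ and energy $n^{1/3}$, whatever
weights are allowed; the lower bound in~\cite{UA} assumes weight
$2^{o(n^{1/3})}$. At the other end of the range, disjointness has circuits of
linear size if and only if $ed=\Omega(n)$. The same bounds hold for $\conj_n$,
with one more unit of energy in the upper bound.

Equation~\eqref{eq:multi} closes the third gap, again for arbitrary weights. It
shows that the coefficient of $\log s$ in Eq.~\eqref{eq:phase} is optimal for
every fixed $e$ and $d$. It also gives an exact rate of exchange among size,
depth and energy: for $f=\disj_{n,6n}$ and any two fixed pairs $(e,d)$ and
$(e',d')$,
\[
  S(f;e',d')=S(f;e,d)^{\frac{e(d-1)}{e'(d'-1)}+o(1)} .
\]
In particular, large weights cannot make up for the loss of even one level or
one unit of energy.

The proof of Theorem~\ref{thm:main} starts from the inclusion-exclusion argument
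of~\cite{UA}. We count its terms more carefully, and use the fact that all its
coefficients are $\pm1$. This lets us measure the terms by norms that are small
for threshold functions of any weight. The norm $\gamma_2$ is a standard tool in
communication complexity~\cite{LSS}, also against protocols with equality
queries~\cite{HHH}. The phase weight was studied in learning theory by
Esfandiari and Hajiaghayi~\cite{EH}. They bound it for threshold functions and
for compositions of polynomially many of them, and they prove lower bounds by
taking products of dual witnesses. What makes Eq.~\eqref{eq:multi} sharp is a
witness showing that $\pw{\disj_{n,6n}}\ge2^{n-1}$ (Lemma~\ref{lem:witness}).
The norm $\gamma_2$ cannot serve here, because it is at most $2^{n/2}$ for every
Boolean matrix with $2^n$ rows.

Lower bounds for arbitrary weights are known for the related model of linear
decision lists~\cite{CMMS,PP}, but $\conj_n$ is an OR of $n$ threshold functions
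and is easy in that model. Tomar~\cite{Tomar} recently showed, under a hypothesis
on the asymptotic spectrum of tensors, that a real linear combination of (exact)
threshold functions needs $2^{\Omega(n)}$ terms to represent $\conj_n$. Combined
with the expansion in~\cite{UA}, this would give a conditional bound of the form
$2^{\Omega(n/(ed))}/n^{O(1)}$. Our bounds are unconditional, cover all $e$ and
$d$, and have the exact exponent in Eq.~\eqref{eq:multi}.

\smallskip\noindent
{\bf Our Results for ReLU and Discretized Circuits}.
Uchizawa and Abe also treated circuits, such as sigmoid and ReLU circuits, whose
weights and outputs are discretized. By simulating them with threshold circuits,
they proved $\log\rk(M_C)=O(ed(\log s+\log w+\log n)^3)$. We expand such circuits
directly. This removes the cube, and for ReLU gates it removes the need for
discretization.

\begin{theorem}\label{thm:other}
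\textup{(i)} Equations~\eqref{eq:phase} and~\eqref{eq:gamma}, and
Theorem~\ref{thm:tight}, also hold for ReLU circuits with real weights.

\textup{(ii)} A discretized circuit $C$ of size $s$, depth $d\ge2$, level energy
at most $e$ and weight $w$ satisfies
$\log\rk(M_C)=O(ed(\log s+\log w+\log n))$.
\end{theorem}

\smallskip\noindent
{\bf Organization}.
Section~\ref{sec:pre} fixes the circuit models and the complexity measures.
Section~\ref{sec:LB} proves Theorem~\ref{thm:main} and the lower bounds in
Theorem~\ref{thm:tight}. Section~\ref{sec:UB} gives the matching circuits.
Section~\ref{sec:other} proves Theorem~\ref{thm:other}, and
Section~\ref{sec:conc} states what remains open. The proofs of four claims are
in the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the
natural one. The letter $e$ always denotes a positive integer that bounds the
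energy or the level energy. For a statement $A$, the value $\true A$ is one if
$A$ holds and zero otherwise.

\subsection{Circuit Model}

\subsubsection{Threshold Circuits}

A circuit is a directed acyclic graph of gates over Boolean input variables
$\vec x=(x_1,\dots,x_n)$ and $\vec y=(y_1,\dots,y_{N-n})$. Each gate $g$ has a
\emph{potential}
\[
  p_g=\sum_i w^x_{i,g}x_i+\sum_i w^y_{i,g}y_i+\sum_h w_{h,g}\,h-t_g,
\]
where $h$ ranges over the outputs of the gates feeding $g$. The weights and the
threshold $t_g$ are real numbers. We denote the first sum by $p^x_g(\vec x)$. A
\emph{threshold gate} outputs $\true{p_g\ge0}$, and a \emph{threshold circuit}
consists of threshold gates. The output of the circuit is that of its top gate
$\gtop$. We assume that every gate has a path to $\gtop$, since other gates can
be deleted.

A gate fed by no other gate has \emph{level} one. The level of any other gate is
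one more than the largest level of a gate feeding it. The \emph{size} of a
circuit is its number of gates, and its \emph{depth} is the level of $\gtop$. For
a circuit of depth at most $d$ and $l\in[d-1]$, let $G_l$ be the (possibly empty)
set of gates of level $l$ other than $\gtop$.

A gate is \emph{active} on an input if its output is non-zero. The \emph{energy}
is the maximum, over all inputs, of the number of active gates, including
$\gtop$. Let $e_l$ be the maximum, over all inputs, of the number of active gates
in $G_l$. The \emph{level energy} is $\max_l e_l$.

A \emph{threshold function} is a function $\true{\ell(\vec v)\ge0}$ of
$\vec v\in\{0,1\}^N$, where $\ell$ is a real affine form. As the domain is finite,
$\true{\ell(\vec v)>0}$ is also a threshold function. For the same reason the top
gate can be negated, so $f$ and $1-f$ have circuits of the same size, depth and
level energy.

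\subsubsection{ReLU and Discretized Circuits}

In both models the top gate is a threshold gate, and size, depth, energy and level
energy are defined as above. In a \emph{ReLU circuit}, every other gate $g$
outputs $\max\{p_g,0\}$.

Let $q\ge2$ be an integer. In a \emph{$q$-discretized circuit}, every weight has
the form $j\eta$, where $j$ is an integer with $|j|\le q$ and $\eta>0$ is a common
unit. Every gate $g\ne\gtop$ outputs $\varphi(p_g)$, where $\varphi$ is any
function that takes at most $q$ values. The \emph{weight} of the circuit is
$w=q^2$. For $q=2^b$, this covers the discretized circuits of~\cite{UA} with
fixed-point numbers of bitwidth $b$, and agrees with their definition of weight.

\subsection{Communication Matrix, its Rank, and Two Norms}

The \emph{communication matrix} of $f$ has entries
$M_f(\vec a,\vec b)=f(\vec a,\vec b)$, where $\vec a\in\{0,1\}^n$ and
$\vec b\in\{0,1\}^{N-n}$. If $C$ computes $f$, we also write $M_C$. The rank
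$\rk$ is taken over an arbitrary fixed field.

For a real matrix $M$, the norm $\gamma_2(M)$ is the minimum of
$\max_a\|u_a\|_2\cdot\max_b\|v_b\|_2$ over all vectors $u_a,v_b$ with
$M(a,b)=\langle u_a,v_b\rangle$. We use the following standard
properties~\cite{LSS,MNT}.

\begin{fact}\label{fact:gamma}
\textup{(i)} $\gamma_2$ is a norm. It is unchanged by permuting rows or columns
and by adding zero rows or columns. It is at most one on Boolean matrices of real
rank at most one.

\textup{(ii)} The $\gamma_2$ norm of a block-diagonal matrix is the maximum of the
$\gamma_2$ norms of its blocks.

\textup{(iii)} If $D$ and $D'$ are diagonal matrices whose diagonals are unit
vectors, then $\gamma_2(M)$ is at least the sum of the singular values of $DMD'$.
\end{fact}

The next lemma is also well known.

\begin{lemma}\label{lem:disj}
$\rk(M_{\disj_n})=2^n$ and $\gamma_2(M_{\disj_n})\ge(2/\sqrt3)^n$.
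\end{lemma}
\begin{proof}
The matrix is the $n$th Kronecker power of
$A=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, and $\det A=-1$.
For $D=\mathrm{diag}(\sqrt{2/3},\sqrt{1/3})$, the symmetric matrix $DAD$ has
eigenvalues $(1\pm\sqrt3)/3$, so its singular values sum to $2/\sqrt3$. Apply
Fact~\ref{fact:gamma}(iii) with $D^{\otimes n}$ on both sides.
\end{proof}

A \emph{phase} is a function $\phi(\vec v)=\prod_{j=1}^N\zeta_j^{v_j}$ on
$\{0,1\}^N$, where $\zeta_1,\dots,\zeta_N$ are complex numbers of modulus one.
Following~\cite{EH}, the \emph{phase weight} $\pw f$ is the infimum of
$\sum_j|c_j|$ over all finite expansions $f=\sum_jc_j\phi_j$ into phases with
complex coefficients. A product of phases is a phase. Together with the triangle
inequality, this gives the following.

\begin{fact}\label{fact:phase}
\textup{(i)} $\pw{f\pm f'}\le\pw f+\pw{f'}$ and $\pw{ff'}\le\pw f\pw{f'}$.

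\textup{(ii)} Call $u:\{0,1\}^N\to\mathbb R$ a \emph{witness} if
$|\sum_{\vec v}u(\vec v)\phi(\vec v)|\le1$ for every phase $\phi$. Then
$\pw f\ge|\sum_{\vec v}u(\vec v)f(\vec v)|$ for every witness $u$.
\end{fact}

\section{Lower Bound for Threshold Circuits}\label{sec:LB}

We first prove the three inequalities, and then apply them to disjointness.

\begin{theorem}[Theorem~\ref{thm:main} restated]\label{thm:LB}
Suppose that $f$ is computed by a threshold circuit of size $s$, depth at most
$d$ and level energy at most $e$, where $e\ge1$ and $d\ge2$. Let
$k=\min\{e(d-1),s\}$ and $K=(6s/k)^k$. Then
\[
  \pw f\le K\Lambda_N^{k+1}\qquad\mbox{and}\qquad
  \gamma_2(M_f)\le K\binom{n}{\le k+1}.
\]
If the weights are integers of magnitude at most $w$, then
$\rk(M_f)\le K(nw+1)^{k+1}$.
\end{theorem}

We write $f$ as a signed sum of at most $K$ terms, each a product of at most $k+1$
threshold functions. We then bound each of the three measures on a single term.
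The expansion is the one used in~\cite{UA}. The saving in the count comes from
choosing the set of active gates last, as a subset of the gates that occur in a
term.

\begin{proof}
Let $G=G_1\cup\dots\cup G_{d-1}$. For $P\subseteq G$, write $P_l=P\cap G_l$, and
call $P$ \emph{admissible} if $|P_l|\le e_l$ for all $l\in[d-1]$. Since
$e_l\le\min\{e,|G_l|\}$, an admissible set has at most $k$ elements. For an input
$\vec v\in\{0,1\}^N$, let $P^*(\vec v)$ be the set of active gates in $G$, the
\emph{internal representation} of $\vec v$. It is admissible.

For a gate $g$ and a set $P\subseteq G$, let $p_g^P$ be the affine form obtained
from $p_g$ by replacing each gate output $h$ with the constant $\true{h\in P}$.
Define the threshold function $\tau[g,P]=\true{p_g^P\ge0}$. Only gates of lower
level feed $g$, so we have the following property.
\begin{quote}
$(\star)$\quad If $P$ and $P^*(\vec v)$ agree on all levels below that of $g$,
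then $\tau[g,P](\vec v)=1$ exactly when $g$ is active on $\vec v$.
\end{quote}
For an admissible $P$ and $l\in[d-1]$, define
\[
  H_l[P]=\sum_{\substack{P_l\subseteq T_l\subseteq G_l\\ |T_l|\le e_l}}
  (-1)^{|T_l|-|P_l|}\prod_{g\in T_l}\tau[g,P].
\]
The product of these functions tests whether $P$ is the internal representation.

\begin{claim}\label{clm:IE}
$\prod_{l=1}^{d-1}H_l[P](\vec v)=\true{P=P^*(\vec v)}$ for every admissible $P$
and every input $\vec v$.
\end{claim}

The claim is proved in the Appendix. By $(\star)$, we have
$f(\vec v)=\tau[\gtop,P^*(\vec v)](\vec v)$. Hence
$f=\sum_P\tau[\gtop,P]\prod_lH_l[P]$, where $P$ ranges over the admissible sets.
We multiply out the product. Every subset of an admissible set is admissible, so
we obtain
\begin{equation}\label{eq:expansion}
  f=\sum_{T\text{ admissible}}\ \sum_{P\subseteq T}(-1)^{|T|-|P|}\,
  \tau[\gtop,P]\prod_{g\in T}\tau[g,P].
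\end{equation}
This identity holds over the integers, and hence over every field. With
$\lambda=k/(2s)\le1$, its number of terms is at most
\begin{equation}\label{eq:count}
  \sum_{j=0}^k2^j\binom sj\le\lambda^{-k}(1+2\lambda)^s
  \le\Bigl(\frac{2s}{k}\Bigr)^k\exp(k)\le K .
\end{equation}

Up to sign, each term is a product of at most $k+1$ threshold functions. The next
two claims, also proved in the Appendix, hold for any real weights.

\begin{claim}\label{clm:phase}
Every threshold function $\tau$ of $N$ variables satisfies $\pw\tau\le\Lambda_N$.
\end{claim}

\begin{claim}\label{clm:gamma}
If $F$ is a product of $j$ threshold functions, then
$\gamma_2(M_F)\le\binom{n}{\le j}$.
\end{claim}

The bounds on $\pw f$ and $\gamma_2(M_f)$ now follow from
Eqs.~\eqref{eq:expansion} and~\eqref{eq:count} and Facts~\ref{fact:gamma}(i)
and~\ref{fact:phase}(i).

Finally, suppose that the weights are integers of magnitude at most $w$. The
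function $\tau[g,P]$ depends on $\vec x$ only through $p_g^x(\vec x)$, which takes
at most $nw+1$ values. The matrix of each term thus has at most $(nw+1)^{k+1}$
distinct rows. Since the rank is subadditive, $\rk(M_f)\le K(nw+1)^{k+1}$.
\end{proof}

The bound on $\gamma_2$ gives a lower bound for disjointness over the whole range
of $e$ and $d$.

\begin{corollary}\label{cor:disj}
There is an absolute constant $c>0$ with the following property. Let
$z=\min\{n,e(d-1)\}$. If a threshold circuit of size $s$, depth at most $d$ and
level energy at most $e$ computes $\disj_n$ or $\conj_n$, then
$s\ge cz\cdot2^{n/(5z)}$.
\end{corollary}
\begin{proof}
We may assume that the circuit computes $\disj_n$. Let $k=\min\{e(d-1),s\}$. If
$k\ge n$, then $s\ge n=z$ and any $c\le1/2$ works. So let $k<n$, and put
$\rho=n/k$. Then
\[
  \binom{n}{\le k+1}\le\Bigl(\frac{3n}{k+1}\Bigr)^{k+1}\le(3\rho)^{2k}.
\]
We combine Theorem~\ref{thm:LB} with Lemma~\ref{lem:disj} and take $k$th roots:
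\begin{equation}\label{eq:rho}
  \frac sk\ge\frac{(2/\sqrt3)^{\rho}}{54\rho^2}\ge c_0\,2^{\rho/5}.
\end{equation}
Here $c_0>0$ is an absolute constant, which exists because $2/\sqrt3>2^{1/5}$. If
$k=e(d-1)$, then $k=z$ and we are done. Otherwise $k=s<z$, and
Eq.~\eqref{eq:rho} gives $2^{\rho/5}\le1/c_0$. Thus $\rho\le\rho_0$ for an
absolute constant $\rho_0$, and
$z\cdot2^{n/(5z)}\le n\cdot2^{\rho/5}\le\rho_0s/c_0$.
\end{proof}

To obtain the exact exponent, we need a function whose phase weight is about as
large as its rank. Now $\disj_{n,r}$ is a product of $n$ functions on disjoint
sets of variables, and we show that each has phase weight close to two when $r$
is large. The witness is modeled on the interaction-free measurement of Kwiat
\emph{et al.}~\cite{KWHZK}. Many small rotations turn a vector through a right
angle, but if the vector is projected back after each rotation, it hardly changes.

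\begin{lemma}\label{lem:witness}
For every even $r\ge2$,
\[
  \pw{\disj_{n,r}}\ge\bigl(1+\cos^r(\pi/r)\bigr)^n .
\]
In particular, $\pw{\disj_{n,6n}}\ge2^{n-1}$.
\end{lemma}
\begin{proof}
First let $n=1$. Put $m=r/2$ and $\theta=\pi/r$, and write the input as
$(x,\vec v,\vec v')$ with $x\in\{0,1\}$ and $\vec v,\vec v'\in\{0,1\}^m$. Then
$\disj_{1,r}$ equals one exactly when $x=0$ or $\vec v=\vec v'=\vec 0$. Let
\[
  R=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix},
  \qquad
  \Pi_0=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
  \Pi_1=\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
and for $\vec v\in\{0,1\}^m$ define
\[
  \psi(\vec v)=\begin{pmatrix}\psi_0(\vec v)\\ \psi_1(\vec v)\end{pmatrix}
  =(\Pi_{v_m}R)\cdots(\Pi_{v_1}R)\begin{pmatrix}1\\0\end{pmatrix}.
\]
In particular, $\psi_0(\vec 0)=\cos^m\theta$. For a phase
$\phi(\vec v)=\prod_j\zeta_j^{v_j}$, the distributive law gives
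\begin{equation}\label{eq:unitary}
  \sum_{\vec v}\phi(\vec v)\psi(\vec v)
  =\bigl((\Pi_0+\zeta_m\Pi_1)R\bigr)\cdots\bigl((\Pi_0+\zeta_1\Pi_1)R\bigr)
  \begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
Every factor $(\Pi_0+\zeta_j\Pi_1)R$ is unitary, so this is a unit vector in
$\mathbb C^2$. If all $\zeta_j$ equal one, the product of the factors is $R^m$,
the rotation by $\pi/2$. Hence $\sum_{\vec v}\psi_1(\vec v)=1$.

Define
\[
  u(0,\vec v,\vec v')=\psi_1(\vec v)\psi_1(\vec v'),\qquad
  u(1,\vec v,\vec v')=\psi_0(\vec v)\psi_0(\vec v').
\]
We check that $u$ is a witness. A phase on all $r+1$ variables has the form
$\zeta^x\phi(\vec v)\phi'(\vec v')$. Let $(\alpha_0,\alpha_1)$ and
$(\alpha'_0,\alpha'_1)$ be the unit vectors given by Eq.~\eqref{eq:unitary} for
$\phi$ and $\phi'$. By the Cauchy--Schwarz inequality,
\[
  \Bigl|\sum_{x,\vec v,\vec v'}u(x,\vec v,\vec v')\,
  \zeta^x\phi(\vec v)\phi'(\vec v')\Bigr|
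  =|\alpha_1\alpha_1'+\zeta\alpha_0\alpha_0'|\le1 .
\]
On the other hand,
\[
  \sum_{x,\vec v,\vec v'}u(x,\vec v,\vec v')\,\disj_{1,r}(x,\vec v,\vec v')
  =\Bigl(\sum_{\vec v}\psi_1(\vec v)\Bigr)^2+\psi_0(\vec 0)^2=1+\cos^r\theta .
\]

For general $n$, take the product of $n$ copies of $u$, the $i$th copy on the
variables $(x_i,y_{i,1},\dots,y_{i,r})$. Both $\disj_{n,r}$ and every phase factor
over these $n$ groups of variables. Hence the product is a witness, and its sum
against $\disj_{n,r}$ is $(1+\cos^r\theta)^n$. Fact~\ref{fact:phase}(ii) gives the
first statement.

Let $r=6n$. From $\cos\theta\ge1-\theta^2/2$ and Bernoulli's inequality, we get
$\cos^r\theta\ge1-\pi^2/(2r)\ge1-1/n$. Finally,
$(2-1/n)^n=2^n(1-1/(2n))^n\ge2^{n-1}$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $z=\min\{n,e(d-1)\}$, and let $C$ be a threshold circuit of size $s$, depth
at most $d$ and level energy at most $e$.

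\textup{(i)} If $C$ computes $\disj_{n,6n}$, then $s\ge2^{n/z}/(12\Lambda_N^2)$,
where $N=6n^2+n$. In particular, $s=\Omega(2^{n/z}/n^5)$.

\textup{(ii)} If $C$ computes $\disj_n$ with integer weights of magnitude at most
$w$, then $s\ge2^{n/z}/(6(nw+1)^2)$.
\end{corollary}
\begin{proof}
Both bounds are less than one when $z=n$, so assume $z=e(d-1)$. Then
$1\le k\le z$ in Theorem~\ref{thm:LB}. In case (i), that theorem and
Lemma~\ref{lem:witness} give
$2^{n-1}\le(6s\Lambda_N^2)^k\le(6s\Lambda_N^2)^z$. In case (ii), the theorem and
Lemma~\ref{lem:disj} give $2^n\le(6s(nw+1)^2)^z$. Take $z$th roots.
\end{proof}

\section{Tightness of the Lower Bound}\label{sec:UB}

We adapt the construction of~\cite{UA}, which handles $(e-1)(d-1)$ blocks of
variables. For disjointness, the top gate need only be active when all other gates
are silent. This frees one unit of energy and allows $e(d-1)$ blocks.

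\subsection{Definitions}

Let $z=\min\{n,e(d-1)\}$ and $W=r\lceil n/z\rceil$. Partition $[n]$ into non-empty
\emph{blocks} $B_1,\dots,B_z$, each of size at most $\lceil n/z\rceil$. A block
$B_j$ has a \emph{coincidence} if $x_i=y_{i,t}=1$ for some $i\in B_j$ and
$t\in[r]$. For a non-empty $A\subseteq B_j$, define
\[
  \ell_{j,A}=\sum_{i\in A}\sum_{t=1}^ry_{i,t}
  -W\Bigl(\sum_{i\in A}(1-x_i)+\sum_{i\in B_j\setminus A}x_i\Bigr).
\]
The double sum is at most $W$. Hence $\ell_{j,A}\le W$ on every input, and
$\ell_{j,A}\ge1$ if and only if $A=\{i\in B_j\mid x_i=1\}$ and $B_j$ has a
coincidence.

\subsection{Upper Bounds}

\begin{theorem}\label{thm:UB}
For all $n,r,e\ge1$ and $d\ge2$, the function $\disj_{n,r}$ has a threshold
circuit of size at most $z\cdot2^{\lceil n/z\rceil}$, depth at most $d$ and energy
at most $e$, with integer weights of magnitude at most $r\lceil n/z\rceil$. Its
complement has such a circuit of energy at most $e+1$.
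\end{theorem}

For each $j\in[z]$ and each non-empty $A\subseteq B_j$, we place a gate $g_{j,A}$
at level $\lceil j/e\rceil\le d-1$. Its potential is
\begin{equation}\label{eq:gate}
  \ell_{j,A}-W\sum_hh-1,
\end{equation}
where $h$ ranges over all gates of lower level. The Appendix verifies the
following claim.

\begin{claim}\label{clm:UB}
On every input, at most $e$ of the gates $g_{j,A}$ are active. None is active if
and only if $\disj_{n,r}$ equals one.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
Give the top gate the potential $-\sum_{j,A}g_{j,A}$. It is active only when no
other gate is. By Claim~\ref{clm:UB}, the circuit computes $\disj_{n,r}$ with
energy at most $e$. Its size is at most
$z(2^{\lceil n/z\rceil}-1)+1\le z\cdot2^{\lceil n/z\rceil}$, and its weights have
magnitude at most $W$. For the complement, use the potential
$\sum_{j,A}g_{j,A}-1$ instead.
\end{proof}

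Theorem~\ref{thm:tight} follows from Corollaries~\ref{cor:disj}
and~\ref{cor:sharp}(i), and from Theorem~\ref{thm:UB} with $r=1$ and $r=6n$. Since
$M_{\disj_n}$ has rank $2^n$, the case $r=1$ also shows that the coefficient
$e(d-1)$ of $\log s$ in Eq.~\eqref{eq:rank} is optimal for every fixed $e$ and $d$.

\begin{remark}\label{rem:UA}
Equation~\eqref{eq:rank} implies Eq.~\eqref{eq:UA}. Indeed, a circuit of energy
$e\ge10$ has $s\ge10$, and so $k\ge10$ and $(12/k)^k\le7$. Since $nw+1\le2nw$ and
$k+2\le ed$,
\[
  \rk(M_C)\le2(12/k)^ks^k(nw)^{k+1}\le(snw)^{k+2}\le(snw)^{ed}.
\]
The proof in the arXiv version of~\cite{UA} passes through a bound (Eq.~(3) there)
in which $s$ has exponent $(e-1)d$. This is smaller than $e(d-1)$ when $d>e$, and
Theorem~\ref{thm:UB} shows that the intermediate bound then fails. The reason is
that inclusion-exclusion is truncated there at $e-1$ gates, whereas a level can
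hold $e$ active gates when the top gate is silent. Equation~\eqref{eq:UA} itself is
unaffected.
\end{remark}

\section{ReLU and Discretized Circuits}\label{sec:other}

The derivation of Eq.~\eqref{eq:expansion}, including Claim~\ref{clm:IE}, uses
only property $(\star)$ and the bounds $|P_l^*(\vec v)|\le e_l$. To handle other
gates, it is enough to define suitable Boolean functions $\tau[g,P]$.

\begin{theorem}[Theorem~\ref{thm:other} restated]
\textup{(i)} Equations~\eqref{eq:phase} and~\eqref{eq:gamma}, and
Theorem~\ref{thm:tight}, also hold for ReLU circuits with real weights.

\textup{(ii)} Let $C$ be a $q$-discretized circuit of size $s$, depth at most $d$
and level energy at most $e$, and let $k=\min\{e(d-1),s\}$ and $w=q^2$. Then
\[
  \log\rk(M_C)\le k\log\frac{6qs}{k}+(k+1)\log(nq+1)
  =O(ed(\log s+\log w+\log n)).
\]
\end{theorem}
\begin{proof}
(i) Define $p_g^P$ by induction on the level of $g$: in $p_g$, replace each gate
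output $h$ with $p_h^P$ if $h\in P$, and with zero otherwise. Then $p_g^P$ is a
real affine form in the input variables. Let $\tau[g,P]=\true{p_g^P>0}$ for
$g\ne\gtop$, and $\tau[\gtop,P]=\true{p_{\gtop}^P\ge0}$. These are threshold
functions.

Suppose that $P$ and $P^*(\vec v)$ agree below the level of $g$. We show by
induction on the level that $p_g^P(\vec v)=p_g(\vec v)$. For each $h$ feeding $g$,
the induction hypothesis gives $p_h^P(\vec v)=p_h(\vec v)$, and $h\in P$ exactly
when $p_h(\vec v)>0$. So the value substituted for $h$ is its true output, as
required. Hence $(\star)$ holds, and the proofs of Eqs.~\eqref{eq:phase}
and~\eqref{eq:gamma} and of Corollaries~\ref{cor:disj} and~\ref{cor:sharp}(i)
apply unchanged.

For the upper bounds, drop the term $-1$ from Eq.~\eqref{eq:gate} and make
$g_{j,A}$ a ReLU gate. All potentials are integers, so $g_{j,A}$ is still active
exactly when $\ell_{j,A}-W\sum_hh\ge1$, and an active gate outputs at least one.
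The proofs of Claim~\ref{clm:UB} and Theorem~\ref{thm:UB} use nothing else about
these gates.

(ii) Replace the set $G$ by the set of pairs $(g,\nu)$, where $g\ne\gtop$ is a gate
and $\nu$ is a non-zero value of $\varphi$. The pair has the level of $g$, and is
active when $g$ outputs $\nu$. There are at most $qs$ pairs, and at most $e_l$
pairs of level $l$ are active on any input. For a set $P$ of pairs, obtain $p_g^P$
from $p_g$ by replacing each gate output $h$ with the constant
$\sum_{\nu:(h,\nu)\in P}\nu$. Put
\[
  \tau[(g,\nu),P]=\true{\varphi(p_g^P)=\nu},\qquad
  \tau[\gtop,P]=\true{p_{\gtop}^P\ge0}.
\]
If $P$ agrees with the set of active pairs below the level of $g$, each
substituted constant is the true output. Thus $(\star)$ and
Eq.~\eqref{eq:expansion} hold. By Eq.~\eqref{eq:count} with $qs$ in place of $s$,
there are at most $(6qs/k)^k$ terms. Each of the at most $k+1$ factors of a term
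depends on $\vec x$ only through one form $p_g^x$, which takes at most $nq+1$
values. So the matrix of each term has rank at most $(nq+1)^{k+1}$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that the trade-off among size, depth and energy for disjointness
holds for arbitrary real weights and for all $e$ and $d$, both for threshold and
for ReLU gates. For $\disj_{n,6n}$, the product $e(d-1)$ determines the minimum
size up to a polynomial factor.

One constant is left open. Fix $e$ and $d$. For $\disj_n$ itself, the minimum size
of a threshold circuit is $2^{(1+o(1))n/(e(d-1))}$ for any weight bound between
$n$ and $2^{o(n)}$, by Corollary~\ref{cor:sharp}(ii) and Theorem~\ref{thm:UB}. For
arbitrary weights, we have only placed the constant in the exponent between $1/5$
and $1$. Counting the terms in Eq.~\eqref{eq:expansion} cannot by itself prove
that the constant is $1$. To see this, note that the inputs accepted by $\disj_2$
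split into the three sets
\[
  x_1+y_1+x_2+y_2=0,\qquad x_1+y_1+x_2+y_2=1,\qquad x_1+y_1=x_2+y_2=1 .
\]
On Boolean inputs, a system of integer linear equations is equivalent to a single
equation $\ell=0$, and $\true{\ell=0}=\true{\ell\ge0}-\true{\ell\ge1}$. So for even
$n$, the function $\disj_n$ is a signed sum of only $2\cdot3^{n/2}$ threshold
functions. We do not know whether a circuit of small energy can exploit this.

\section{Appendix}

\subsection{Proof of Claim~\ref{clm:IE}}

Fix $\vec v$ and write $P^*=P^*(\vec v)$. Suppose that $P$ and $P^*$ agree on all
levels below $l$. By $(\star)$, for every $T_l\subseteq G_l$,
\[
  \prod_{g\in T_l}\tau[g,P](\vec v)=\true{T_l\subseteq P_l^*}.
\]
Every subset of $P^*_l$ has at most $e_l$ elements, and so
\[
  H_l[P](\vec v)=\sum_{P_l\subseteq T_l\subseteq P^*_l}(-1)^{|T_l|-|P_l|}.
\]
The sum is empty if $P_l\not\subseteq P_l^*$. It vanishes by the binomial theorem
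if $P_l\subsetneq P^*_l$, and it equals one if $P_l=P^*_l$.

If $P=P^*$, this applies to every level, and all factors equal one. If $P\ne P^*$,
it applies to the lowest level on which the two sets differ, and that factor is
zero.\qed

\subsection{Proof of Claim~\ref{clm:phase}}

The bound $O(N\log N)$ appears in~\cite{EH}, and its first step is the classical
bound on integer weights~\cite{Muroga}. We include a proof with an explicit
constant.

Consider the affine forms $\ell$ that satisfy $\ell(\vec v)\ge0$ when
$\tau(\vec v)=1$, and $\ell(\vec v)\le-1$ when $\tau(\vec v)=0$. Their coefficient
vectors form a polyhedron in $\mathbb R^{N+1}$, which is non-empty by scaling. The
constraint matrix has rank $N+1$, so the polyhedron has a vertex. This vertex
solves a non-singular system of $N+1$ equations whose coefficients and right-hand
sides lie in $\{0,1,-1\}$. Multiply it by the absolute value of the determinant of
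the system. By Cramer's rule, we obtain a form $\ell$ with $\tau=\true{\ell\ge0}$
whose coefficients are integers of magnitude at most $(N+1)!$. Hence
$|\ell(\vec v)|<L$ for all $\vec v$, where $L=(N+2)!$.

Let $D(\theta)=\sum_{j=0}^{L-1}\exp(-2\pi\im j\theta)$, and let $Q\ge2L$ be an
integer. For $0\le j<L$ we have $|\ell(\vec v)-j|<Q$, so orthogonality of the
characters modulo $Q$ gives
\[
  \tau(\vec v)=\sum_{j=0}^{L-1}\true{\ell(\vec v)=j}
  =\frac1Q\sum_{t=0}^{Q-1}D(t/Q)\exp\bigl(2\pi\im\,t\,\ell(\vec v)/Q\bigr).
\]
Each exponential on the right is a phase times a constant of modulus one. Thus
$\pw\tau\le\frac1Q\sum_t|D(t/Q)|$, and letting $Q\to\infty$ gives
$\pw\tau\le\int_0^1|D(\theta)|\,d\theta$. For $0<\theta\le1/2$, we have
$|D(1-\theta)|=|D(\theta)|\le1/\sin(\pi\theta)\le1/(2\theta)$, and also
$|D(\theta)|\le L$. Therefore
\[
  \pw\tau\le2\int_0^{1/2}\min\Bigl\{L,\frac1{2\theta}\Bigr\}\,d\theta
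  =1+\ln L\le1+(N+1)\ln(N+2)\le\Lambda_N .
\]
This proves the claim.\qed

\subsection{Proof of Claim~\ref{clm:gamma}}

We use the divide-and-conquer recursion for dominance problems~\cite{Bentley}. Let
$A$ and $B$ be finite sets with $|A|\le2^m$, and let $\alpha_t:A\to\mathbb R$ and
$\beta_t:B\to\mathbb R$ for $t\in[j]$. We show by induction on $m$ that the matrix
\[
  M(a,b)=\prod_{t=1}^j\true{\alpha_t(a)+\beta_t(b)\ge0}
\]
satisfies $\gamma_2(M)\le\binom{m}{\le j}$. The claim is the case $m=n$.

If $j=0$ or $|A|\le1$, then $M$ is Boolean and has rank at most one, so
$\gamma_2(M)\le1$. Otherwise, sort $A$ by $\alpha_1$ and cut it into two parts
$A_0$ and $A_1$, each of size at most $2^{m-1}$. There is a number $\mu$ such that
$\alpha_1\le\mu$ on $A_0$ and $\alpha_1\ge\mu$ on $A_1$. Let
$B_0=\{b\in B\mid\mu+\beta_1(b)\ge0\}$ and $B_1=B\setminus B_0$.

On $A_0\times B_1$ the first inequality fails, and $M$ is zero. On $A_1\times B_0$
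the first inequality holds, and only $j-1$ inequalities remain. By induction, this
block has norm at most $\binom{m-1}{\le j-1}$. The blocks $A_0\times B_0$ and
$A_1\times B_1$ form a block-diagonal matrix. By induction and
Fact~\ref{fact:gamma}(ii), its norm is at most $\binom{m-1}{\le j}$. (An empty
block contributes zero.) Hence
\[
  \gamma_2(M)\le\binom{m-1}{\le j-1}+\binom{m-1}{\le j}=\binom{m}{\le j},
\]
which completes the induction.\qed

\subsection{Proof of Claim~\ref{clm:UB}}

The gate $g_{j,A}$ is active exactly when $\ell_{j,A}-W\sum_hh\ge1$, where $h$
ranges over the gates of lower level. An active gate outputs at least one, and
$\ell_{j,A}\le W$. So $g_{j,A}$ is active if and only if no gate of lower level is
active and $\ell_{j,A}\ge1$.

It follows that all active gates lie in one level. That level serves at most $e$
blocks, and for each block $B_j$ at most one set $A$ has $\ell_{j,A}\ge1$. Thus at
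most $e$ gates are active.

If no block has a coincidence, then $\ell_{j,A}\le0$ for all $j$ and $A$, and no
gate is active. If $B_j$ has a coincidence, let $A=\{i\in B_j\mid x_i=1\}$, which
is non-empty. Then $\ell_{j,A}\ge1$, so either $g_{j,A}$ or some gate of lower
level is active.\qed

\end{document}
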